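# THE PRICE OF CONSISTENCY IN INDUCTIVE INFERENCE

Claude

*Autonomous unpublished manuscript*

Suppose that the string we are observing is known to be one of $N$ given strings. How many mistakes must we be prepared to make in predicting it, if our method is required to respect the laws of logic?

In [11], Koppel calls an inference method consistent if it commutes with the Boolean connectives. His Repetition Theorem shows that such a method predicts each moment by copying an earlier one. He proves that consistency is nevertheless no handicap on a single world, that is, on a set of strings closed under the connectives: some consistent method is optimal there among all methods. In this article we determine how much of that conclusion survives when the strings are rival hypotheses with no closure property, and how much can be recovered by weakening consistency.

With no consistency requirement, the halving method of Barzdin and Freivalds [3] makes at most $\log N$ mistakes. (Logarithms are to base 2.) We show that for consistent methods the best worst-case bound is asymptotic to $\frac32\cdot 2^N/N$. For an infinite ranked list of hypotheses, a consistent method can keep the mistakes on the $j$-th down to $2^j-1$. On an explicit list, none of these bounds can be lowered without raising another.

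Our main theorem treats every requirement that a fixed set of relations be preserved, over every finite alphabet. The best worst-case bound is always $\Theta(\log N)$, or $\Theta(N^k)$ for a positive integer $k$, or $2^{\Theta(N)}$. We give algebraic criteria which decide the case and the value of $k$. For binary strings we also find the leading constant, except in the affine case. Figure 1 gives examples.

*Figure 1*

| The method must respect | Mistakes for $N$ hypotheses |
|---|---|
| negation | $\sim\log N$ |
| exclusive or | $\Theta(N)$ |
| entailment | $\sim N/2$ |
| joint incompatibility of $r\ge2$ predicates | $\sim N^{r-1}/r!$ |
| the ternary majority connective | $\sim\frac34\cdot2^N/N$ |
| conjunction | $\sim 2^N/N$ |
| all connectives | $\sim\frac32\cdot2^N/N$ |

The closest earlier work is the theory of algebras with few subpowers, due to Berman, Idziak, Marković, McKenzie, Valeriote and Willard [4], and its application to learning in [9]. (See [5] for recent work on the related notion of chain length.) That theory counts, in effect, the moments at which *some* hypothesis must be mispredicted. It separates the polynomial case from the exponential one, and we use its lower bound construction. It does not count how many hypotheses are mispredicted at each such moment, and so leaves our quantity undetermined by a factor of $N$. We remove this factor in all non-exponential cases, and in all binary cases.

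Our criterion for the logarithmic case was found by Chen, Valeriote and Yoshida [7] to govern a different problem, that of testing assignments. The tension between consistency and accuracy has also been studied experimentally [13]. To our knowledge, the mistake bounds below have not been determined before.

## II. *Methods and Mistakes*

Let $D$ be a finite alphabet with $d\ge2$ letters. An inference method $H$ in the sense of [11] extends every nonempty finite string to an infinite one, and retains this conjecture until it is refuted. It therefore amounts to an arbitrary sequence of functions $f_t:D^t\to D$, $t\geq 1$, giving the next letter. No computability is assumed. For an infinite string $S$, let $m_H(S)$ be the number of moments at which the predicted letter is wrong. This is also the number of times that $H$ changes its conjecture.

**Definition.** Let $\Gamma$ be a set of finitary relations on $D$. A method is *$\Gamma$-consistent* if, whenever finite strings of equal length satisfy a relation of $\Gamma$ at every moment, so do their conjectured continuations.

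Let $C$ be the set of operations on $D$ which, applied coordinatewise, preserve every relation of $\Gamma$. It is a *clone*: it contains the projections and is closed under composition. A method is $\Gamma$-consistent exactly when every $f_t$ lies in $C$. The word "consistent" alone refers to Koppel's case, where $D=\{0,1\}$ and $\Gamma$ consists of the graphs of the Boolean functions. By the Repetition Theorem, $C$ then contains only the projections.

**Definition.** The *price* $M(N)$ of $\Gamma$ is the least $m$ such that, for any $N$ infinite strings, some $\Gamma$-consistent method makes at most $m$ mistakes on each.

Write the strings $S_1,\dots,S_N$ as rows, and let $x^t\in D^N$ be the column at moment $t$. Call a relation *invariant* if $C$ preserves it. The least invariant relation containing the first $t$ columns is
$$R^t=\{f(x^1,\dots,x^t): f\in C\}.$$
Choosing a $\Gamma$-consistent method for these strings amounts to choosing a predicted column in $R^t$ for each $t$. The mistakes at moment $t+1$ are the coordinates in which this column differs from $x^{t+1}$. Since the method is designed for the list, the choice may depend on $x^{t+1}$.

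A repeated column can be predicted perfectly, so $M(N)<d^N$. Also $M(N)\ge\lfloor\log N\rfloor$: let the strings have a common first letter, followed by all two-letter words of that length. In lower bounds we specify only finitely many columns, and sometimes fewer than $N$ rows. The remaining entries are arbitrary.

For a set $I$ of coordinates, let $x_I$ and $R_I$ denote the projections of a column $x$ and a nonempty relation $R$.

**Definition.** An *obstruction* for $x$ in $R$ is a minimal set $I$ such that $x_I\notin R_I$.

Three observations will be used repeatedly.

a) If a set $U$ meets every obstruction, then some member of $R$ agrees with $x$ outside $U$.

b) A set $I$ is an obstruction for $x^{t+1}$ in $R^t$ for at most $d^{|I|}$ values of $t$, since $R^t_I$ grows each time.

c) If $I$ is an obstruction and $j\in I$, then some $z^{(j)}\in R_I$ differs from $x_I$ exactly at $j$.

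A *near-unanimity* operation has at least three arguments, and returns $a$ whenever all but at most one of them equal $a$. A ternary one is a *majority* operation. If $C$ contains a near-unanimity operation of arity $r+1$, then obstructions in invariant relations have at most $r$ elements [2]. Otherwise we could apply it to $r+1$ of the $z^{(j)}$ and obtain $x_I$.

## III. *Ranked Hypotheses*

We begin with full consistency. In this section the moments are numbered $u=0,1,2,\dots$. Let $T_j$ be the string whose entry at $u$ is the parity of the sum of the $j$ lowest binary digits of $u$. Thus
$$T_1=(01)^\omega,\qquad T_2=(0110)^\omega,\qquad T_3=(01101001)^\omega,\quad\dots$$

**Hierarchy Theorem.** *For any infinite binary strings $S_1,S_2,\dots$ there is a consistent method $H$ with $m_H(S_j)\le2^j-1$ for all $j$. For the strings $T_j$:*

i) *some inference method makes only one mistake on each $T_j$;*

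ii) *if $H$ is consistent and $m_H(T_j)\le2^j-1$ for all $j$, then equality holds for all $j$;*

iii) *if $H$ is consistent and every $m_H(T_j)$ is finite, then $\limsup_j m_H(T_j)/2^j\ge1$.*

*Proof.* Predict each column by an earlier column which agrees with it on the longest initial segment of coordinates. A mistake on $S_j$ then occurs only when the first $j$ entries form a new pattern. After the first moment this happens at most $2^j-1$ times.

The string $T_j$ first departs from the Thue–Morse string $\lim_j T_j$ at $u=2^j$. For (i), conjecture the Thue–Morse string until it fails. The moment of failure identifies $j$.

Now let $H$ be consistent and fix $N$. Put $w_j=2^{-j}$ for $j<N$ and $w_N=2^{1-N}$. Let $j\le N$. The columns at moments $u<2^j$ are distinct in their first $j$ coordinates, and are constant from coordinate $j$ onward. So any two of them differ either in some coordinate $i<j$, or in all the coordinates $j,\dots,N$. In either case they differ in weight at least $2^{1-j}$.

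Since $H$ copies earlier columns, the moments $2^{j-1}\le u<2^j$ contribute mistakes of total weight at least 1. Hence
$$\sum_{j=1}^N w_j\,m_H(T_j)\ \ge\ N\ =\ \sum_{j=1}^N w_j(2^j-1).$$
This gives (ii). Dividing by $N$ and letting $N$ grow gives (iii). QED

## IV. *Rank*

We return to arbitrary $D$ and $\Gamma$.

**Definition.** For $r\ge2$, an *$r$-corner* is an invariant relation $Q$ whose coordinates are divided into $r$ blocks, together with two tuples $a_g,b_g$ for each block $g$, such that $Q$ contains every member of $\{a_1,b_1\}\times\dots\times\{a_r,b_r\}$ except $(a_1,\dots,a_r)$, which it omits. The *rank* of $\Gamma$ is the supremum of the $r$ for which an $r$-corner exists. If there is no corner, the rank is 1.

For example, entailment, the relation $\le$ on $\{0,1\}$, is a 2-corner. Joint incompatibility, the relation $\mathrm{NAND}_r=\{0,1\}^r\setminus\{1^r\}$, is an $r$-corner.

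**Classification Theorem.** *Let $\Gamma$ be any set of relations on a finite alphabet with at least two letters, and let $r$ be its rank. Then, with constants depending on the alphabet and on $\Gamma$:*

i) *if $r=1$ and $C$ contains a majority operation, $M(N)=\Theta(\log N)$;*

ii) *if $r=1$ and $C$ contains no majority operation, $M(N)=\Theta(N)$;*

iii) *if $2\le r<\infty$, $M(N)=\Theta(N^{r-1})$;*

iv) *if $r=\infty$, $M(N)=2^{\Theta(N)}$.*

The proof occupies this section and the next two.

Rank is a relational form of a parameter from [4]. Let $p,q\in D^{D\times D}$ be the tables of the two binary projections, regarded as tuples of length $d^2$. A *$k$-cube operation* is one which, applied to the members of $\{p,q\}^k$ other than $(p,\dots,p)$, yields $(p,\dots,p)$. If $C$ contains none, the invariant relation generated by those members is a $k$-corner. So finite rank $r$ gives an $(r+1)$-cube operation. For $r=1$ this is, after ordering the arguments, a *Mal'cev operation*: $\mu(a,b,b)=\mu(b,b,a)=a$.

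We regard each nonempty invariant relation as an algebra with the operations of $C$. Its congruences are the equivalence relations on it compatible with these operations. We use two results of [4] and [10], which are stated together in [6, Theorem 2.1]. If $C$ contains a $k$-cube operation, $k\geq2$, then:

(A) The congruence lattice of every nonempty invariant relation is modular.

(B) $C$ contains an operation $P$ of $3+k$ arguments satisfying
$$P(u,u,v;\ w,v,\dots,v)=v,\qquad P(v,u,u;\ v,\dots,v,w,v,\dots,v)=v.$$
In the second identity, $w$ may occupy any of the places $2,\dots,k$ after the semicolon.

The lower bounds in (iii) and (iv) come from the construction of independent sets in [4].

**Corner Lemma.** *If an $r$-corner exists and $N\ge nrd^2$, then $M(N)\ge(n^r-1)/N$.*

*Proof.* Suppose two coordinates of block $g$ carry the same pair of entries in $a_g$ and $b_g$. Then we may restrict $Q$ to the tuples in which these coordinates agree, and delete one of them. So we may assume that each block has at most $d^2$ coordinates.

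Take $n$ copies of each block as rows. For each $(j_1,\dots,j_r)\in\{1,\dots,n\}^r$, form the column which has $a_g$ in copy $j_g$ of block $g$, and $b_g$ in its other copies. On the copies $j_1,\dots,j_r$ this column violates $Q$, while all the other columns satisfy it. Hence, in whatever order they are listed, every column after the first causes a mistake. QED

Merging two blocks turns an $(r+1)$-corner into an $r$-corner. So for infinite rank and large $N$ we may take $n=2$ and $r=\lfloor N/(2d^2)\rfloor$. Together with $M(N)<d^N$, this proves (iv).

## V. *Forks and Obstructions*

Throughout this section the rank $r$ is finite. We show that obstructions with more than $r$ elements occur at only $O(N)$ moments.

**Definition.** Let $R\subseteq D^N$ be nonempty and invariant, and let $i\notin J$. A pair $(a,b)$ is a *fork of $R$ at $i$ over $J$* if there are $u,v\in R$ with $u_J=v_J$, $u_i=a$ and $v_i=b$. Let $\varphi_R(i\mid J)$ be the equivalence relation on $R_i$ generated by these forks. The *signature* of $R$ is the set of triples $(i,a,b)$ such that $(a,b)$ is a fork at $i$ over $\{1,\dots,i-1\}$.

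Signatures are a standard tool [4, 6, 9]. They refer to one ordering of the coordinates, but we shall need information about all orderings.

**Fork Lemma.** *Let $R\subseteq R'\subseteq D^N$ be nonempty invariant relations with the same signature. Then $\varphi_R(i\mid J)=\varphi_{R'}(i\mid J)$ for all $J$ and all $i\notin J$.*

*Proof.* The triple $(i,a,a)$ is in the signature of $R$ exactly when $a\in R_i$. So $R_i=R'_i$. Call this algebra $A_i$, and let $h_i$ be the height function of its congruence lattice.

Let $\eta_J$ be the kernel of the projection of $R$ onto $J$. Under the isomorphism $R/\eta_i\cong A_i$, the congruence $\eta_J\vee\eta_i$ corresponds to $\varphi_R(i\mid J)$. Since $\eta_{J\cup\{i\}}=\eta_J\wedge\eta_i$, modularity gives isomorphisms of intervals
$$[\eta_{J\cup\{i\}},\,\eta_J]\ \cong\ [\eta_i,\,\eta_J\vee\eta_i]\ \cong\ [0,\,\varphi_R(i\mid J)].$$

Take any ordering of the coordinates, and let $J(i)$ be the set of predecessors of $i$. The kernels of the initial segments form a chain from the top to the bottom of the congruence lattice of $R$. All maximal chains in a finite modular lattice have the same length. So the length of this lattice is
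$$\ell(R)=\sum_i h_i\big(\varphi_R(i\mid J(i))\big),$$
whatever the ordering. The same holds for $R'$, and the natural ordering shows that $\ell(R)=\ell(R')$.

For any other ordering, then, the two sums are equal, while $\varphi_R(i\mid J(i))\subseteq\varphi_{R'}(i\mid J(i))$ for each $i$. Height is strictly increasing, so all these inclusions are equalities. Given $i$ and $J$, choose an ordering with $J(i)=J$. QED

Call a set $Q$ of pairs *rectangular* if $(a,c),(b,c),(a,c')\in Q$ implies $(b,c')\in Q$.

**Obstruction Lemma.** *Let $R\subseteq R'$ be as in the Fork Lemma, and let $x\in R'$. Then every obstruction for $x$ in $R$ has at most $r$ elements.*

*Proof.* Suppose that $I$ is an obstruction with at least $k=r+1$ elements. The conclusion of the Fork Lemma does not depend on the ordering, so we may call $k$ of these elements $1,\dots,k$. Put $z=x_I$, and take $z^{(1)},\dots,z^{(k)}\in R_I$ as in observation (c). Let $Q\subseteq D^I$ be maximal among the invariant relations which contain $R_I$ and omit $z$. Write tuples as pairs, with coordinate 1 first and all the other coordinates second.

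We first show that $Q$ is rectangular. This step is due to Kearnes and Szendrei [10]. Suppose that $(a,c),(b,c),(a,c')\in Q$ but $(b,c')\notin Q$. By maximality,
$$z=g\big((b,c'),q_1,\dots,q_s\big)$$
for some $g\in C$ and $q_1,\dots,q_s\in Q$. Write $z=(\beta,\gamma')$. Replacing $(b,c')$ in turn by $(a,c')$, $(a,c)$ and $(b,c)$ gives members of $Q$ of the forms $(\alpha,\gamma')$, $(\alpha,\gamma)$ and $(\beta,\gamma)$. Now
$$P\big((\alpha,\gamma'),(\alpha,\gamma),(\beta,\gamma);\ z^{(1)},\dots,z^{(k)}\big)=z,$$
by the first identity of (B) in coordinate 1 and the second in every other coordinate. This contradicts $z\notin Q$.

Let $J=I\setminus\{1\}$ and $B=\{a:(a,z_J)\in Q\}$. Since $Q$ is rectangular and contains $R_I$, a fork of $R$ at 1 over $J$ which has one entry in $B$ has both entries in $B$. The same is therefore true of every pair in $\varphi_R(1\mid J)$.

The pair $(z^{(1)}_1,z_1)$ is a fork of $R'$ at 1 over $J$. By the Fork Lemma it lies in $\varphi_R(1\mid J)$. Its first entry is in $B$, so $z_1\in B$. Thus $z\in Q$, a contradiction. QED

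*Proof of the upper bounds in (ii) and (iii).* The signature of $R^t$ can only grow, so it changes at most $d^2N$ times. When $R^t$ and $R^{t+1}$ have different signatures, predict any member of $R^t$. At the other moments, predict a member which agrees with $x^{t+1}$ outside the union of the obstructions. These obstructions have at most $r$ elements. By observation (b),
$$M(N)\le d^2N+\sum_{s=1}^r d^s\binom{N-1}{s-1}=O(N+N^{r-1}).\qquad\text{QED}$$

## VI. *Rank One*

Now let $C$ contain a Mal'cev operation $\mu$. Every invariant relation is then rectangular, however its coordinates are divided in two, since $\mu((b,c),(a,c),(a,c'))=(b,c')$.

*Proof of (i).* Only the upper bound remains. For each $i$ and each $B\subseteq D$, let $S_{i,B}$ be the binary string which records when $S_i$ lies in $B$. Apply the halving method to these $2^dN$ strings. That is, predict for each history the commoner next bit among the strings which share it. Each string suffers at most $d+\log N$ mistakes.

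Let $x=x^{t+1}$ and $R=R^t$. Let $U$ consist of those $i$ for which either $x_i\notin R_i$, or the halving method errs on some $S_{i,B}$ at moment $t+1$. We claim that $U$ meets every obstruction. This is clear for obstructions with one element. Since $C$ contains a majority operation, any other obstruction is a pair $\{i,j\}$. Put
$$B=\{a:(a,x_j)\in R_{ij}\},\qquad B'=\{b:(a,b)\in R_{ij}\text{ for some }a\in B\}.$$
By rectangularity, every $(a,b)\in R_{ij}$ has $a\in B$ if and only if $b\in B'$. So $S_{i,B}$ and $S_{j,B'}$ have agreed until now. By minimality of the obstruction $B$ is nonempty, and so $x_j\in B'$. But $x_i\notin B$. The halving method therefore errs on one of these two strings, which proves the claim.

By observation (a), $M(N)\le d+2^d(d+\log N)$. QED

*Proof of the lower bound in (ii).* The idea resembles the proof of the Repetition Theorem. Up to an equivalence, a method is determined by its treatment of histories with at most one exceptional moment.

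Let $F$ be the invariant relation generated by the tuples $p,q$ of Section IV. Let $Q\subseteq F^3$ be generated by
$$(q,p,p),\quad(p,q,p),\quad(p,p,q).$$
Since $C$ has no majority operation, $(p,p,p)\notin Q$.

For $a\in F$ put $Q[a]=\{(b,c):(a,b,c)\in Q\}$, and call $a$ and $a'$ equivalent if $Q[a]=Q[a']$. Then $p$ and $q$ are inequivalent. Since $Q$ is symmetric in its three entries, membership in $Q$ depends only on their classes. By rectangularity, two sets $Q[a]$ which meet are equal. Hence the classes of any two entries of a triple in $Q$ determine the class of the third.

Let $f\in C$ be $t$-ary. For $X\subseteq\{1,\dots,t\}$, let $f_X\in F$ be the value of $f$ when the arguments in $X$ are $q$ and the others are $p$. If $X,Y,Z$ partition $\{1,\dots,t\}$, with empty parts allowed, then
$$(f_X,f_Y,f_Z)\in Q\quad\text{and}\quad(f_{X\cup Y},f_\emptyset,f_Z)\in Q.$$
So the classes of $f_X$, $f_Y$ and $f_\emptyset$ determine that of $f_{X\cup Y}$. By induction, the classes of $f_\emptyset,f_{\{1\}},\dots,f_{\{t\}}$ determine those of all the $f_X$.

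Take $n=\lfloor N/d^2\rfloor$ blocks of rows, and use only columns in $\{p,q\}^n$. After $t$ moments, the prediction in each block is $f_X$, where $X$ records the history of that block. So the $\Gamma$-consistent methods can predict at most $|F|^{t+1}$ different $n$-tuples of classes.

By Hoeffding's inequality, a uniformly random column in $\{p,q\}^n$ matches a given tuple of classes in at least $3n/4$ blocks with probability at most $e^{-n/8}$. As long as $|F|^{t+1}<e^{n/8}$, we can therefore choose a next column on which every $\Gamma$-consistent method makes at least $n/4$ mistakes. This continues for $\Omega(N)$ moments. It forces $\Omega(N^2)$ mistakes in all, and hence $\Omega(N)$ on some string. QED

This completes the proof of the Classification Theorem.

## VII. *Binary Strings*

**Sharp Price Theorem.** *Let $\Gamma$ be a set of relations on $\{0,1\}$, of rank $r$.*

i) *If $r=1$ and $C$ contains the majority operation, then $\lfloor\log N\rfloor\le M(N)\le\lfloor\log N\rfloor+1$.*

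ii) *If $2\le r<\infty$, then $M(N)\sim N^{r-1}/r!$.*

iii) *If $r=\infty$, then $M(N)\sim c\,2^N/N$. Here $c=3/4$ if $C$ contains negation, $c=1$ if $C$ contains conjunction or disjunction, and $c=3/2$ otherwise.*

We use Post's list of the clones on $\{0,1\}$ [12]. It shows that, up to interchanging 0 and 1, one of the following holds.

1. $C$ contains every self-dual operation $f$ (one commuting with negation) with $f(0,\dots,0)=0$.
2. $C$ consists of affine operations modulo 2 and contains $x+y+z$.
3. $C$ contains the majority operation and preserves $\le$ or $\mathrm{NAND}_2$.
4. For some $r\ge3$, $C$ preserves $\mathrm{NAND}_r$, and contains both $x\wedge(y\vee z)$ and a near-unanimity operation of arity $r+1$.
5. $C$ contains conjunction, and each nonconstant member of $C$ is bounded above by one of its variables.
6. Each member of $C$ is a constant, a variable or a negated variable.

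Cases 1 and 2 have rank 1, respectively with and without majority. A near-unanimity operation of arity $r+1$ excludes corners with more than $r$ blocks, so cases 3 and 4 have ranks 2 and $r$. Cases 5 and 6 have infinite rank, since we shall find their prices to be exponential.

*Proof of (i).* Complement those strings which begin with 1. After a history consisting of zeros, predict 0. After any other history beginning with 0, use the halving method on the resulting list. Extend this rule by self-duality, and call the method $H_0$. In case 1 it is $\Gamma$-consistent. On each string it errs at most once up to and including the first change of letter, and at most $\lfloor\log N\rfloor$ times afterwards. QED

*Proof of (ii).* Suppose that $C$ preserves $\mathrm{NAND}_r$. List the indicator columns of all sets of $r$ coordinates. Each violates an instance of $\mathrm{NAND}_r$ which all the earlier ones satisfy.

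Suppose instead that $r=2$ and $C$ preserves $\le$. For each $i<j$ take the column with zeros exactly at $1,\dots,i-1$ and $j$, and list these columns by increasing $j-i$. The column for $(i,j)$ is the first to violate $x_i\le x_j$. In both cases
$$M(N)\ge\Big(\binom Nr-1\Big)\Big/N.$$

For the upper bound, recall that obstructions have at most $r$ elements. Assign to each $r$-set one of its elements as *owner*, so that no element owns more than $\lceil\binom Nr/N\rceil$ sets. This is possible by the integrality of network flows, since sharing each set equally among its elements gives every element the load $\binom Nr/N$.

In case 4, let $I$ be an obstruction for $x=x^{t+1}$ in $R^t$ with $r$ elements. Then $x_I=1^r$. For if $x_i=0$ with $i\in I$, and $j,k$ are two other elements of $I$, then
$$x_I=z^{(i)}\wedge(z^{(j)}\vee z^{(k)})\in R^t_I.$$
So each $r$-set is an obstruction at most once. Let $U$ consist of the owners of the $r$-element obstructions and all elements of the smaller obstructions. Observations (a) and (b) give $M(N)\le\binom Nr/N+O(N^{r-2})$.

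In case 3, we use $H_0$ to help choose $U$. If $\{i\}$ is an obstruction, then $S_i$ is changing its letter for the first time, and $H_0$ errs on it. If $\{i,j\}$ is an obstruction, then $R^t_{ij}$ contains the two complementary tuples $z^{(i)}$ and $z^{(j)}$. If it contains nothing else, then $S_i$ and $S_j$ have been equal, or have been complementary, and now cease to be so. Then $H_0$ errs on one of them. Otherwise $R^{t+1}_{ij}=\{0,1\}^2$, and the pair is never an obstruction again.

Let $U$ consist of the coordinates on which $H_0$ errs and the owners of the obstructions of this last kind. We obtain $M(N)\le\lceil(N-1)/2\rceil+\log N+1$. QED

For (iii) we need an estimate of Hamming distances. The packing argument in its proof is familiar from on-line Steiner trees [1].

**Distance Lemma.** *List distinct points of $\{0,1\}^s$ in any order, and charge each point after the first its distance from the nearest earlier point. The total charge is at most $(\frac32+O(1/s))2^s$. If distance is instead measured to the nearest conjunction of one or more earlier points, the total is at most $(1+O(1/s))2^s$.*

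*Proof.* The total is $\sum_{j=1}^s n_j$, where $n_j$ counts the points charged at least $j$. Under either rule these points are at mutual distance at least $j$. Hence $n_1\le2^s$ and $n_2\le2^{s-1}$. Packing balls of radius 1 and 2 gives $n_3,n_4\le2^s/(s+1)$, and $n_j\le2^s/\binom s2$ for $j\ge5$. This proves the first bound.

Under the second rule, no point $v$ has three upper neighbours each charged at least 2. For $v$ would be the conjunction of the first two, and it lies at distance 1 from the third. So the points charged at least 2 contain at most $2\cdot2^s$ ones altogether. At most $8\cdot2^s/s$ of them have $s/4$ or more ones, and at most $e^{-s/8}2^s$ points have fewer. Thus $n_2=O(2^s/s)$. QED

*Proof of (iii).* We begin with the lower bounds, counting the mistakes on all the strings together.

In case 5, list the nonconstant columns by increasing number of ones. Every prediction is constant or lies below an earlier column, and so is wrong. This forces $2^N-3$ mistakes.

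In case 6 without negation, a prediction is an earlier column or a constant one. List all columns with an even number of ones, and then all those with an odd number. With $O(N)$ exceptions, each even column costs at least two mistakes and each odd column at least one. The total is at least $\frac32\cdot2^N-O(N)$.

With negation, retain from this list only the columns having fewer than $N/2-1$ ones. There are $(\frac14-o(1))2^N$ of each parity. The complement of a retained column is at distance more than 2 from every retained column. So the same count gives $(\frac34-o(1))2^N$ mistakes.

For the upper bounds, let $c=1$ if conjunctions of earlier columns may be used, and $c=\frac32$ if only earlier columns are used. We use a fractional solution and randomized rounding, as is done for spanning trees of low crossing number [8].

Fix the strings, and consider only methods which predict repeated columns perfectly. Choices are then needed at fewer than $2^N$ moments. Let $w$ be any probability distribution on the coordinates, and let $K$ consist of the $s=\lceil\sqrt N\rceil$ lightest coordinates. Each of these has weight at most $1/(N-s)$.

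Group the columns by their entries outside $K$. Predict the first column of each group by any earlier column. Predict the others from within their group, as in the Distance Lemma. (Conjunctions do not leave the group.) The total weight of the mistakes is at most
$$L=2^{N-s}\Big(1+\frac{(c+O(1/s))\,2^s}{N-s}\Big)=(c+o(1))\frac{2^N}{N},$$
where $L$ depends neither on $w$ nor on the strings.

By the minimax theorem, some random choice of method makes at most $L$ expected mistakes on each string. Now make the choices at different moments independently, with the same marginal distributions. This is permitted because $R^t$ does not depend on earlier predictions, and it leaves the expectations unchanged. By Hoeffding's inequality, a given string suffers more than $L+\sqrt{N2^N}$ mistakes with probability at most $e^{-2N}<1/N$. So some method makes at most $(c+o(1))2^N/N$ mistakes on every string.

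Finally, suppose that $C$ contains negation. Complement every column whose first entry is 1, and apply the bound with $c=\frac32$ to the last $N-1$ rows. Undoing the complementations turns each prediction into an earlier original column or its complement, with mistakes in the same places. Hence
$$M(N)\le\Big(\frac32+o(1)\Big)\frac{2^{N-1}}{N-1}=\Big(\frac34+o(1)\Big)\frac{2^N}{N}.\qquad\text{QED}$$

## VIII. *Conclusions*

Koppel's optimality theorem depends on there being a single world. A string, its complement and the two constant strings already form a world with one predicate. Given $N$ rival worlds of this kind, the method $H_0$ makes at most $\log N+1$ mistakes on every string in every one of them. A consistent method may need $(\frac32-o(1))2^N/N$.

Little of the consistency requirement can be kept at a logarithmic price. A Boolean relation preserved by both a majority and a Mal'cev operation is determined by its projections on at most two coordinates, and these are rectangular. So it is a conjunction of conditions $x=y$, $x\ne y$, $x=0$ and $x=1$. The method $H_0$ respects all such conditions. Requiring any other relation raises the price to at least the order of $N$.

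At the close of [11] it is suggested that descriptive complexity might guide the choice among consistent hierarchies. The Hierarchy Theorem limits what such a choice can achieve. The string $T_j$ can be described in $\log j+O(1)$ bits. Yet every consistent method which eventually predicts each $T_j$ correctly makes more than $2^{j-1}$ mistakes on $T_j$ for infinitely many $j$. This is doubly exponential in the length of the description.

We have not determined the leading constant in the affine binary case. Over larger alphabets, the leading constants and the base of the exponential remain open.

## REFERENCES

[1] Alon, N. and Azar, Y. On-line Steiner Trees in the Euclidean Plane, Discrete and Computational Geometry 10, 113-121 (1993).

[2] Baker, K. and Pixley, A. Polynomial Interpolation and the Chinese Remainder Theorem for Algebraic Systems, Math. Zeitschrift 143, 165-174 (1975).

[3] Barzdin, J. and Freivalds, R. On the Prediction of General Recursive Functions, Soviet Math. Doklady 13, 1224-1228 (1972).

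[4] Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M. and Willard, R. Varieties with Few Subalgebras of Powers, Trans. Amer. Math. Soc. 362, 1445-1473 (2010).

[5] Brakensiek, J., Guruswami, V. and Putterman, A. Separating Non-redundancy and Chain Length, arXiv:2609.17914 (2026).

[6] Bulatov, A., Mayr, P. and Szendrei, Á. The Subpower Membership Problem for Finite Algebras with Cube Terms, arXiv:1803.08019 (2018).

[7] Chen, H., Valeriote, M. and Yoshida, Y. Testing Assignments to Constraint Satisfaction Problems, Proc. 57th IEEE Symposium on Foundations of Computer Science, 525-534 (2016).

[8] Har-Peled, S. Approximating Spanning Trees with Low Crossing Number, arXiv:0907.1131 (2009).

[9] Idziak, P., Marković, P., McKenzie, R., Valeriote, M. and Willard, R. Tractability and Learnability Arising from Algebras with Few Subpowers, SIAM J. Computing 39, 3023-3037 (2010).

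[10] Kearnes, K. and Szendrei, Á. Clones of Algebras with Parallelogram Terms, Internat. J. Algebra and Computation 22, 1250005 (2012).

[11] Koppel, M. Hierarchical Inductive Inference Methods, Logique & Analyse 127-128, 285-295 (1989).

[12] Post, E. *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton Univ. Press, Princeton (1941).

[13] Yuan, K., Alur, R., Raghavan, M. and Shah, D. Logically Consistent Accurate Forecasts, arXiv:2611.17735 (2026).
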